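# Connectivity and unique solutions in the max-cut SDP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a graph on $n$ vertices and give its edges random weights. On a complete graph, the max-cut semidefinite program (SDP) almost surely has a unique solution, of rank below $\sqrt{2n}$. On the butterfly graph, both properties fail with positive probability. We ask how well connected a graph must be for them to hold. We show that the threshold connectivity has order $\sqrt n$, and we find the exact threshold for the minimum degree. We also show that the largest rank occurring with positive probability on a $k$-connected graph has order $\sqrt n+n/k$. The examples showing sharpness are clique sums of complete graphs.

*Keywords:* Max-cut, Semidefinite program, Rank, Uniqueness, Connectivity, Clique sum

**Contents.** 1. Introduction · 2. Background · 3. Ranks for generic weights · 4. Solutions and ranks for well-connected graphs · 5. Proofs · 6. Future work

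## 1. Introduction

Let $G=(V,E)$ be a graph with $V=[n]$ and real edge weights $w_{ij}$. The *max-cut problem* is to split $V$ in two so that the edges between the parts have the largest total weight. The approximation algorithm of Goemans and Williamson [11] starts from the *max-cut SDP*

$$\max_{X\in\mathbb S^n}\ \frac12\sum_{ij\in E}w_{ij}(1-X_{ij})\qquad\text{s.t.}\quad X_{ii}=1\ \ (i\in[n]),\quad X\succeq0 .$$

Here $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices. Some optimal solution always has a rank $r$ satisfying the *Barvinok–Pataki bound* $\binom{r+1}2\le n$ [3, 17].

Hong, Lee and Wei [12] fixed a small graph, drew its weights at random, and recorded the largest rank of an optimal solution. The butterfly, which consists of two triangles sharing a vertex, stands out in their table. With probability about $2.4\%$ it has a solution of rank 3. This exceeds the Barvinok–Pataki bound, so the solution is not unique even though the weights are random.

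The butterfly has a cut vertex, which suggests the following question.

> *How well connected must a graph be for random weights to give a unique solution? Below that level, how large can the rank be?*

No constant connectivity is enough. We prove that the following statements hold with probability one.

- If $G$ has connectivity at least $5\sqrt{2n}$, the solution is unique. Connectivity $\sqrt{2n}-O(1)$ is needed for such a guarantee.
- If $G$ is $k$-connected, every solution has rank at most $\max\{\sqrt{2n},\,10n/k\}$. This is sharp up to a constant factor for all $n$ and $k$.
- If every two nonadjacent vertices have at least $k$ common neighbors and $n\le\binom{k+3}2-2$, the solution is unique. This fails for every larger $n$. For $k=1$ the first failure is the butterfly.

The last threshold is exact. The first is determined only up to a factor of about five.

### Related work

Uniqueness and strict complementarity are known for SDPs with generic data [1, 7]; see [8] for strict complementarity in the max-cut SDP. Shapiro [18] proved that changing the diagonal of a generic symmetric matrix can produce corank $r$ only if $\binom{r+1}2\le n$. These results cover the complete graph. For any other graph, the possible cost matrices form a set of measure zero, and the butterfly shows that the conclusions can fail. We know of no earlier connectivity condition that restores them.

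E.-Nagy, Laurent and Varvitsiotis [10] bound the *smallest* optimal rank on a given graph, and our examples use their triangle construction. Uniqueness when the relaxation is exact is studied in [4, 5, 16]. Bhardwaj and Narayanan [6] realize every rank allowed by the Barvinok–Pataki bound as the rank of a unique solution.

Uniqueness is tied to the Strong Arnold Property of the dual matrix and to universal rigidity [13]. Lovász, Saks and Schrijver [14] showed that every $k$-connected graph supports *some* positive semidefinite matrix of corank $k$ in general position; see also [2]. Our question requires control of *every* positive semidefinite matrix with generic entries on the edges. We borrow from [14] the idea of moving one Gram vector at a time. Adding as many edges as possible before counting is a strategy from rigidity theory [15, 20].

### Structure

Section 2 recalls duality and some facts about algebraic independence. Section 3 describes what generic weights give on an arbitrary graph. Section 4 states the main theorems, and Section 5 contains all proofs. Section 6 lists open questions.

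## 2. Background

### 2.1. The dual max-cut SDP

Let $L(G,w)$ be the weighted Laplacian. The dual program minimizes $\sum_i y_i$ subject to
$$S=\operatorname{Diag}(y)-\tfrac14L(G,w)\succeq0 .$$
Off the diagonal, $S_{ij}$ equals $w_{ij}/4$ on edges and $0$ elsewhere. Both programs are strictly feasible, so the usual optimality conditions apply.

**Theorem 1** (see [19]). *Both programs attain their optimum. If $S$ is dual optimal, then a primal feasible $X$ is optimal if and only if $SX=0$.*

### 2.2. Generic weights

**Definition 1.** The weights are *generic* if the numbers $w_{ij}$, $ij\in E$, are algebraically independent over $\mathbb Q$.

Weights drawn from a distribution with a density are generic with probability one. This includes the Gaussian and the nonnegative Gaussian weights of [12].

For a real vector or matrix $x$, let $\mathbb Q(x)$ be the field generated by its entries, and let $\operatorname{td}(x)$ be the transcendence degree of this field over $\mathbb Q$. We use four standard facts.

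- **(F1)** The derivations of $\mathbb Q(x)$ form a vector space over $\mathbb Q(x)$ of dimension $\operatorname{td}(x)$.
- **(F2)** Suppose every polynomial over $\mathbb Q$ that vanishes at $x'$ also vanishes at $x$. Then $\operatorname{td}(x)\le \operatorname{td}(x')$. If equality holds, the same polynomials over $\mathbb Q$ vanish at both points, because nested prime ideals of equal dimension coincide.
- **(F3)** A point of a $d$-dimensional semialgebraic set defined over a field $F\subseteq\mathbb R$ has transcendence degree at most $d$ over $F$.
- **(F4)** Suppose the nonzero entries of a rectangular matrix are algebraically independent. Then its rank is the size of a largest matching in the bipartite graph of those entries [9]. By König's theorem, this is also the size of a smallest vertex cover.

### 2.3. Connectivity and clique sums

We write $N[i]$ for the set consisting of $i$ and its neighbors. A graph is *$k$-connected* if it has more than $k$ vertices and stays connected whenever fewer than $k$ are removed. A *clique sum* of several graphs is formed by identifying a clique in each of them, keeping all edges. The vertex sums and edge sums of [12] use cliques of size 1 and 2.

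## 3. Ranks for generic weights

Following [12], let $r_P$ be the largest rank of a primal optimal solution. If the solution is unique, then $\binom{r_P+1}2\le n$.

**Theorem 2.** *Let $G$ be any graph with generic weights.*

1. *Every dual optimal matrix has corank $r_P$. That is, strict complementarity holds.*
2. *If $G$ is connected, then $r_P\le (n+1)/2$.*

The first part adapts the genericity results of [1, 7] to a fixed graph, by rescaling the vertices.

**Example 1.** Join $s$ triangles at one vertex, so that $n=2s+1$. With positive probability every triangle has a solution of rank 2. The vertex sum theorem of [12] then gives a solution of rank $s+1=(n+1)/2$. So Theorem 2 is sharp, and the butterfly has the largest possible rank among connected graphs on five vertices with generic weights.

Genericity is needed here and below. On $K_n$ with unit weights and $n\ge4$, the optimal solutions are all feasible $X$ with zero row sums. There are infinitely many of them, and $r_P=n-1$.

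## 4. Solutions and ranks for well-connected graphs

### 4.1. Graphs of high connectivity

Our main result says that non-uniqueness forces the rank to be large, while connectivity forces it to be small.

**Theorem 3.** *Let $G$ be a $k$-connected graph on $n$ vertices with generic weights.*

1. *If $r_P\le k/5+1$, then the optimal solution is unique.*
2. *If $r_P>k/5+1$, then $r_P<10n/(k+5)$.*

The second case requires $(k+5)^2<50n$, which gives the following.

**Corollary 1.** *If $G$ is $k$-connected with $k\ge5\sqrt{2n}-5$, then the max-cut SDP has a unique solution for all generic weights.*

### 4.2. Graphs with many common neighbors

When the connectivity comes from paths of length two, we can find the threshold exactly.

**Theorem 4.** *Let $k\ge1$, and suppose every two nonadjacent vertices of $G$ have at least $k$ common neighbors. If*
$$n\le\binom{k+3}2-2,$$
*then the max-cut SDP has a unique solution for all generic weights.*

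### 4.3. Clique sums of complete graphs

The following graphs generalize the butterfly. They are $k$-connected, and any two nonadjacent vertices have $k$ common neighbors.

**Theorem 5.** *Let $k,s\ge1$. Let $G$ be a clique sum of $s$ complete graphs along one common clique of size $k$, where each summand has at least $k+1$ further vertices. Suppose that*
$$n\ge\binom{k+1}2+s(k+1).$$
*Then there is a nonempty open set of positive weights on which $r_P\ge k+s$. If $s\ge2$, the solution is not unique for any weights in this set.*

For $s=2$ the condition reads $n\ge\binom{k+3}2-1$. Thus Theorem 4 is sharp for every $k$.

Let $k_n$ be the least $k$ with $n\le\binom{k+3}2-2$. Explicitly,
$$k_n=\left\lceil\frac{\sqrt{8n+17}-5}2\right\rceil=\sqrt{2n}-O(1).$$

**Corollary 2.** *Let $n\ge5$, and consider graphs on $n$ vertices with generic weights.*

1. *The least connectivity that guarantees a unique solution lies between $k_n$ and $5\sqrt{2n}$.*
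2. *The least minimum degree that guarantees a unique solution is exactly $\lceil (n+k_n)/2\rceil-1$.*

**Corollary 3.** *For $1\le k<n$, let $R(n,k)$ be the largest value of $r_P$ that has positive probability on some $k$-connected graph with $n$ vertices. For either Gaussian or nonnegative Gaussian weights,*
$$\max\Big\{\sqrt{2n}-2,\ \Big\lfloor\frac n{k+1}\Big\rfloor\Big\}\ \le\ R(n,k)\ \le\ \max\Big\{\sqrt{2n},\ \frac{10n}{k+5}\Big\}.$$

**Example 2.** The edge sum of $K_5$ and $K_6$ has nine vertices and minimum degree 4. It has several solutions with positive probability. Since $k_9=3$, every graph on nine vertices with minimum degree at least 5 has a unique solution almost surely.

## 5. Proofs

We measure a dual matrix by the number of independent algebraic conditions on its diagonal. This number is at most $n$, and it determines the dimension of the set of solutions. The main work is to bound it from below.

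### 5.1. General lemmas on dual matrices

The *graph* of a matrix $S\in\mathbb S^n$ has an edge $ij$ whenever $i\ne j$ and $S_{ij}\neq0$.

**Definition 2.** A matrix $S\succeq0$ is *admissible* if its nonzero entries above the diagonal are algebraically independent over $\mathbb Q$. If its graph has $m$ edges, its *cost* is
$$c(S)=n+m-\operatorname{td}(S).$$

Since $\operatorname{td}(S)\ge m$, we always have $c(S)\le n$.

Let $S$ have corank $r$, and let the columns of $P\in\mathbb R^{n\times r}$ be a basis of $\ker S$. The rows $p_1,\dots,p_n$ of $P$, regarded as column vectors, span $\mathbb R^r$. With neighborhoods taken in the graph of $S$, define
$$T_i=\operatorname{span}\{p_j:j\in N[i]\},\qquad \rho_i=\dim T_i,$$
$$\Lambda(S)=\operatorname{span}\{p_ix^T+xp_i^T: i\in V,\ x\in T_i\}\subseteq\mathbb S^r .$$
The dimensions of these spaces do not depend on the choice of $P$.

**Lemma 1.** *If $S$ is admissible, then $c(S)\ge\dim\Lambda(S)$.*

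*Proof.* Choose $P$ with entries in $F=\mathbb Q(S)$. Consider the $(n+m)$-dimensional space of symmetric matrices over $F$ supported on the diagonal and the edges. On this space, the map $Z\mapsto P^TZP$ has rank $\dim\Lambda(S)$.

A derivation $\partial$ of $F$ is determined by the matrix $\partial S$, which lies in this space. Applying $\partial$ to $SP=0$ and multiplying by $P^T$ gives $P^T(\partial S)P=0$. By (F1), $\operatorname{td}(S)\le n+m-\dim\Lambda(S)$. ∎

**Lemma 2.** *Let $G$ have generic weights, and let $S_0$ be dual optimal with corank $r$. Then $r=r_P$. Moreover, there is an admissible $S$ with graph $G$, corank $r$ and all $p_i\ne0$, such that the set of primal optimal solutions has dimension*
$$\binom{r+1}2-c(S).$$

*Proof.* Choose real numbers $d_1,\dots,d_n$ algebraically independent over $\mathbb Q(w)$. Put
$$D=\operatorname{Diag}(d),\qquad S=DS_0D,\qquad b_i=d_i^{-2}.$$
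The $m+n$ numbers $S_{ij}=d_id_jw_{ij}/4$ for $ij\in E$ and $b_i$ for $i\in V$ are algebraically independent, because all $w_{ij}$ and $d_i$ are algebraic over the field they generate. Hence $S$ is admissible with graph $G$. Also, $b$ has transcendence degree at least $m+n-\operatorname{td}(S)=c(S)$ over $F=\mathbb Q(S)$.

Choose $P$ over $F$, and define $\phi:\mathbb S^r\to\mathbb R^n$ by $\phi(R)_i=p_i^TRp_i$. By Theorem 1, the optimal solutions are exactly the matrices
$$X=DPRP^TD\qquad\text{with}\quad R\succeq0,\quad\phi(R)=b .$$
In particular, all $p_i$ are nonzero, and $b$ lies in the convex cone $\mathcal K=\{\phi(R):R\succeq0\}$. This cone is semialgebraic over $F$. By Lemma 1,
$$\dim\mathcal K=\operatorname{rank}\phi=\dim\operatorname{span}\{p_ip_i^T\}\le\dim\Lambda(S)\le c(S).$$
Now (F3) forces $\operatorname{rank}\phi=c(S)$.

The relative boundary of $\mathcal K$ is also semialgebraic over $F$ and has smaller dimension. By (F3), it does not contain $b$. A linear map sends the relative interior of a convex set onto the relative interior of its image, so $b=\phi(R)$ for some $R\succ0$. Hence $r_P=r$, and the set of solutions has dimension $\dim\ker\phi=\binom{r+1}2-c(S)$. ∎

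*Proof of Theorem 2.* The first part is contained in Lemma 2.

For the second, take $S$ from Lemma 2. Order the vertices so that each one after the first has an earlier neighbor. The first vertex $i$ contributes the nonzero matrix $p_ip_i^T$ to $\Lambda(S)$.

Exactly $r_P-1$ later vertices $i$ have $p_i$ outside the span of the earlier vectors. For each of these, choose an earlier neighbor $j$. The matrices $p_ip_i^T$ and $p_ip_j^T+p_jp_i^T$ are independent modulo all symmetric products of earlier vectors. Thus $n\ge c(S)\ge\dim\Lambda(S)\ge2r_P-1$. ∎

### 5.2. Saturated matrices

Write an admissible $S$ of corank $r$ as the Gram matrix of vectors $q_1,\dots,q_n$ spanning $\mathbb R^{n-r}$. Then $z\in\ker S$ if and only if $\sum_jz_jq_j=0$.

Call $a\in\mathbb R^n$ a *dependency* if $\sum_ja_jp_j=0$. The dependencies form the space $(\ker S)^\perp$, and $x\mapsto(\langle x,q_j\rangle)_{j\in V}$ is an isomorphism from $\mathbb R^{n-r}$ onto this space. Under this isomorphism, the dependencies supported on $N[i]$ correspond to
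$$U_i=\{x\in\mathbb R^{n-r}:\ \langle x,q_j\rangle=0\text{ for all }j\notin N[i]\}.$$
Therefore
$$\dim U_i=|N[i]|-\rho_i.\tag{1}$$

**Definition 3.** An admissible matrix is *saturated* if it has the following properties.

- **(a)** If $j\notin N[i]$, then $p_j\notin T_i$.
- **(b)** If $A$ is the support of a kernel vector and $i\in A$, then $U_i\subseteq\operatorname{span}\{q_j:j\in A\}$.
- **(c)** If $j\notin N[i]$, then $U_i\perp U_j$.
- **(d)** If $j\notin N[i]$, then the vectors $p_l$ of the common neighbors $l$ of $i$ and $j$ are linearly independent.

**Lemma 3.** *For every admissible $S_1$ there is a saturated $S$ of the same size and corank such that $c(S)\le c(S_1)$ and the graph of $S$ contains the graph of $S_1$.*

*Proof.* Among all admissible matrices meeting the requirements on size, corank, cost and graph, choose $S$ with $\operatorname{td}(S)$ as large as possible.

Fix a vertex $i$ and a vector $x\in\mathbb R^{n-r}$, with corresponding dependency $a$. Choose a real number $t$ transcendental over the field generated by the coordinates of $x,q_1,\dots,q_n$. Let $S(t)$ be the Gram matrix obtained by replacing $q_i$ with $q_i+tx$. Only row and column $i$ change, and $S(t)_{il}=S_{il}+ta_l$ for $l\ne i$.

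For any polynomial $f$ over $\mathbb Q$, an equation $f(S(t),t)=0$ must hold identically in $t$. So
$$f(S(t),t)=0\quad\Longrightarrow\quad f(S,0)=0.\tag{2}$$
Applying (2) to minors gives $\operatorname{rank}S(t)\ge n-r$. Equality holds because the Gram vectors lie in $\mathbb R^{n-r}$. By (2), any positions that carry algebraically independent entries in $S$ also do so in $S(t)$.

*Property (a).* Suppose $j\notin N[i]$ and $p_j\in T_i$. Choose the dependency $a$ supported on $N[i]\cup\{j\}$ with $a_j=1$. Then the graph of $S(t)$ has exactly one new edge, and $S(t)_{ij}=t$.

Let $J$ be a set of positions with algebraically independent entries in $S$. We claim that the entries $S(t)_J$ together with $t$ are algebraically independent. Otherwise, take a nonzero polynomial $f$ with $f(S(t)_J,t)=0$. After dividing by a power of the last variable, we may assume $f(\,\cdot\,,0)\neq0$. Then (2) contradicts the choice of $J$.

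Taking $J$ to be the edge set shows that $S(t)$ is admissible. Taking $J$ to be a transcendence basis shows that $\operatorname{td}(S(t))\ge\operatorname{td}(S)+1$, so $c(S(t))\le c(S)$. This contradicts the choice of $S$.

*Property (b).* Take any $x\in U_i$. Then $S(t)$ is admissible with the same graph as $S$, and $\operatorname{td}(S(t))\ge\operatorname{td}(S)$. By the choice of $S$, equality holds. By (F2), the principal submatrices of $S$ and $S(t)$ on $A$ have the same rank.

Since $A$ is the support of a kernel vector, $q_i$ lies in the span of the other $q_j$ with $j\in A$. The equality of ranks puts $q_i+tx$ in this span too. Hence it contains $x$.

*Property (c).* By (a), $p_i\notin T_j$. So some kernel vector vanishes on $N[j]$ and is nonzero at $i$. By (b),
$$U_i\subseteq\operatorname{span}\{q_l:l\notin N[j]\}=U_j^\perp .$$

*Property (d).* A dependency supported on the common neighbors corresponds to a vector of $U_i\cap U_j$. This vector is zero by (c). ∎

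### 5.3. Graphs of high connectivity

The next lemma is the central step. If all neighborhoods along a kernel vector have small rank, it produces a small separator.

**Lemma 4.** *Let $S$ be saturated of corank $r$, with a $k$-connected graph. Let $A$ be the support of a nonzero kernel vector. Then some $i\in A$ has $\rho_i=r$ or $\rho_i>k/5$.*

*Proof.* Suppose that $\rho_i<r$ and $\rho_i\le k/5$ for all $i\in A$.

*Step 1: a dimension count.* Let $I$ be a maximal set of pairwise nonadjacent vertices of $A$. Then the sets $N[i]$, $i\in I$, cover $A$.

The space $W=\operatorname{span}\{q_j:j\in A\}$ has dimension less than $|A|$. By (b) and (c), the spaces $U_i$, $i\in I$, are pairwise orthogonal subspaces of $W$. Let $M$ be the orthogonal complement of their sum in $W$, and put
$$\mu=\dim M,\qquad\omega=\sum_{i\in I}|N[i]|-|A|\ \ge0 .$$
By (1),
$$\mu+\omega<\sum_{i\in I}\rho_i\le\frac{k|I|}5.\tag{3}$$

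*Step 2: the neighborhoods overlap little.* For $i\in I$, let $B_i$ consist of the vertices of $A\cap N[i]$ that lie in no $N[j]$ with $j\in I\setminus\{i\}$. These sets are disjoint, and $i\in B_i$. We claim that
$$\sum_{i\in I}|N[i]\setminus B_i|\le2\omega.\tag{4}$$
Consider a vertex lying in exactly $d$ of the sets $N[i]$. If it is outside $A$, it contributes $d$ both to the left side and to $\omega$. If it is in $A$, it contributes $d-1$ to $\omega$. It then contributes $0$ to the left side when $d=1$, and $d\le2(d-1)$ when $d\ge2$. This proves (4).

Let $\bar q_v$ be the orthogonal projection of $q_v$ onto $M$. If $u\in B_i$, then $q_u$ lies in $W$ and is orthogonal to $U_j$ for all $j\in I\setminus\{i\}$. So $q_u\in U_i\oplus M$. If $v\notin N[i]$, then $q_v\perp U_i$. Hence
$$S_{uv}=\langle\bar q_u,\bar q_v\rangle\qquad\text{for }u\in B_i,\ v\notin N[i].\tag{5}$$
In particular, (5) applies when $u\in B_i$ and $v\in B_j$ with $j\neq i$.

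*Step 3: few vertices cover the edges between the sets $B_i$.* Take a maximal matching among the edges that join two different sets $B_i$. Let $\nu$ be its size and $C$ its vertex set. Then $C$ meets all such edges. Also $C\cap I=\emptyset$, since $i\in I$ has no neighbor in $B_j$ for $j\ne i$.

A random split of $I$ into two parts separates the ends of each matching edge with probability $1/2$. So some split $I=I'\sqcup I''$ separates at least $\nu/2$ of these edges. Consider the submatrix of $S$ with rows $\bigcup_{i\in I'}B_i$ and columns $\bigcup_{i\in I''}B_i$. These sets are disjoint, so (F4) applies and the rank is at least $\nu/2$. By (5), the rank is at most $\mu$. Therefore
$$|C|=2\nu\le4\mu.\tag{6}$$

*Step 4: few vertices cover the remaining edges out of each neighborhood.* Put
$$B_i'=B_i\setminus C,\qquad M_i=\operatorname{span}\{\bar q_u:u\in B_i'\}.$$
No edge joins two different sets $B_i'$. By (5), the $M_i$ are pairwise orthogonal subspaces of $M$.

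Let $C_i$ be a smallest vertex cover of the edges between $B'_i$ and $V\setminus N[i]$. By (F4), $|C_i|$ is the rank of the corresponding submatrix of $S$. By (5), this is at most $\dim M_i$. So
$$\sum_{i\in I}|C_i|\le\mu.\tag{7}$$

*Step 5: a small separator.* Put $Y_i=(N[i]\setminus B_i')\cup C_i$. By (3), (4), (6) and (7),
$$\sum_{i\in I}|Y_i|\le2\omega+5\mu<k|I| .$$
Fix $i\in I$ with $|Y_i|<k$. Every edge from $N[i]$ to $V\setminus N[i]$ has an end in $Y_i$. Also $i\notin Y_i$, since $i\in B_i'$ and $i$ has no neighbor outside $N[i]$.

Suppose $I$ contains another vertex $j$. Then $j\notin N[i]$, and $j$ has no neighbor in $B_i$, so $j\notin Y_i$. Thus $Y_i$ separates $i$ from $j$, contradicting $k$-connectivity.

Suppose instead that $I=\{i\}$. Then $B_i'=A$, so $|Y_i|\le\omega+\mu<\rho_i$. Since $\rho_i<r$, there is a vertex $j\notin N[i]$. By (d), $i$ and $j$ have at most $\rho_i$ common neighbors. On any path from $i$ to $j$, the first edge leaving $N[i]$ either meets $Y_i\setminus\{j\}$ or joins a common neighbor to $j$. So fewer than $2\rho_i<k$ vertices separate $i$ from $j$, again a contradiction. ∎

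**Lemma 5.** *Let $h\ge1$. If the vectors $p_i$ with $\rho_i\ge h$ span $\mathbb R^r$, then $\dim\Lambda(S)\ge r(h+1)/2$.*

*Proof.* Relabel the vertices and change basis so that, for $i\in[r]$, we have $\rho_i\ge h$ and $p_i$ is the standard basis vector $e_i$.

Since $e_i\in T_i$, there is a set $J_i\subseteq[r]$ of size $h$ containing $i$ such that $T_i$ projects onto $\mathbb R^{J_i}$. For $j\in J_i$, pick $x\in T_i$ whose projection is $e_j$, and put
$$E_{ij}=e_ix^T+xe_i^T\in\Lambda(S).$$

After reversing the order of $[r]$ if necessary, at least half of the $r(h-1)$ pairs $(i,j)$ with $j\in J_i\setminus\{i\}$ have $j>i$. So at least $r(h+1)/2$ pairs satisfy $j\in J_i$ and $j\ge i$.

Look only at the matrix positions given by these pairs. For such a pair, $E_{ij}$ is nonzero at $(i,j)$, zero at the other positions in row $i$, and zero at all positions in later rows. Hence these matrices are linearly independent. ∎

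*Proof of Theorem 3.* Write $r=r_P$ and $h=\min\{r,\lfloor k/5\rfloor+1\}$. Let $S_1$ be the matrix from Lemma 2, and let $S$ be a saturated matrix obtained from it by Lemma 3. The graph of $S$ contains $G$, so it is $k$-connected.

For $S$, the vectors $p_i$ with $\rho_i\ge h$ span $\mathbb R^r$. Otherwise, some nonzero kernel vector would vanish at all these vertices, contrary to Lemma 4. By Lemmas 1 and 5,
$$n\ \ge\ c(S_1)\ \ge\ c(S)\ \ge\ \dim\Lambda(S)\ \ge\ \frac{r(h+1)}2 .$$

If $r\le k/5+1$, then $h=r$ and $c(S_1)\ge\binom{r+1}2$. By Lemma 2, the convex set of optimal solutions has dimension zero, so it is a single point.

Otherwise $h+1=\lfloor k/5\rfloor+2>(k+5)/5$, and so $r<10n/(k+5)$. ∎

### 5.4. Graphs with many common neighbors

*Proof of Theorem 4.* Suppose the solution is not unique. Lemma 2 gives an admissible matrix with graph $G$, corank $r_P$ and cost less than $\binom{r_P+1}2$.

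We can lower the corank of an admissible matrix $S$ by one. To do so, choose $i$ with $p_i\neq0$ and add to $S_{ii}$ a positive number transcendental over $\mathbb Q(S)$. The graph is unchanged, and by (F2) the cost does not increase.

Lower the corank in this way to $r=\min\{r_P,k+2\}$, and then apply Lemma 3. Adding edges preserves the hypothesis on common neighbors. We obtain a saturated $S$ of corank $r$ whose graph $H$ satisfies this hypothesis.

Let $\mathcal R$ be the orthogonal complement of $\Lambda(S)$ in $\mathbb S^r$. By Lemma 1, $\dim\mathcal R\ge\binom{r+1}2-c(S)$. If $r\le k+1$, then $r=r_P$, so $\dim\mathcal R\ge1$. If $r=k+2$, then
$$\dim\mathcal R\ge\binom{k+3}2-n\ge2.\tag{8}$$
In both cases $\Lambda(S)\ne\mathbb S^r$, so $H$ is not complete.

Let $i$ and $j$ be nonadjacent, with $\ell$ common neighbors. By (d), the vectors of these neighbors are independent, and they lie in $T_i\cap T_j$. By (a), $p_i\notin T_j$ and $p_j\notin T_i$. Hence
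$$k+1\le\ell+1\le\rho_i\le r-1\le k+1 .$$
So $r=k+2$, and (8) holds. Moreover, every nonadjacent pair has exactly $k$ common neighbors, and $T_i$ is a hyperplane whenever $i$ has a non-neighbor.

Every $R\in\mathcal R$ satisfies $Rp_i\perp T_i$ for all $i$. This has three consequences.

- If $i$ is adjacent to all other vertices, then $Rp_i=0$.
- Otherwise, $Rp_i$ lies on the line $T_i^\perp$.
- If $Rp_i=0$ and $j\notin N[i]$, then $Rp_j$ is orthogonal to $T_j$ and to $p_i$. These span $\mathbb R^r$, so $Rp_j=0$.

Let $g$ be the number of components of the complement of $H$ that have at least two vertices. By these observations, $R$ is determined by the vectors $Rp_i$ for one vertex $i$ in each such component. So $\dim\mathcal R\le g$, and (8) gives $g\ge2$.

The vertices outside such a component are common neighbors of a nonadjacent pair inside it, so there are at most $k$ of them. Applying this to two components gives $n\le2k$, and hence $g\le k$. Now (8) yields $\binom{k+3}2\le n+g\le3k$. This says $k^2-k+6\le0$, which is false. ∎

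### 5.5. Clique sums of complete graphs

*Proof of Theorem 5.* Let $Q_1,\dots,Q_s$ be the vertex sets of the summands, and let $K$ be the common clique. Choose $f_t\in Q_t\setminus K$ for each $t$. Call a pair of vertices *marked* if it lies in some $K\cup\{f_t\}$.

To each marked pair $ab$, assign its own vertex $u_{ab}$ outside $K\cup\{f_1,\dots,f_s\}$, adjacent to both $a$ and $b$. This takes $k$ vertices in each $Q_t$ and $\binom k2$ further vertices anywhere. The hypotheses provide enough vertices.

Define weights $w^0$ by giving each marked pair $ab$ weight 1 and the edges $au_{ab}$ and $bu_{ab}$ weight $\sqrt2$. All other edges get weight 0. Write $X$ as the Gram matrix of unit vectors $v_i$. The SDP is then equivalent to minimizing
$$\sum_{ab\text{ marked}}\big\|v_a+v_b+\sqrt2\,v_{u_{ab}}\big\|^2 .$$
The value 0 is attained by choosing orthonormal vectors on $K\cup\{f_1,\dots,f_s\}$ and setting $v_{u_{ab}}=-(v_a+v_b)/\sqrt2$. So every optimal solution has $\|v_a+v_b\|^2=2$, that is, $v_a\perp v_b$, for all marked pairs. Its principal submatrix on each $K\cup\{f_t\}$ is therefore the identity.

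The feasible set is compact, and limits of optimal solutions as $w\to w^0$ are optimal for $w^0$. Hence, for all $w$ near $w^0$, these submatrices are positive definite in every optimal solution. This neighborhood of $w^0$ contains a nonempty open set of positive weights.

Fix such weights and an optimal solution. Write $v_i=v_i'+v_i''$, where $v_i'$ lies in the $k$-dimensional space $W=\operatorname{span}\{v_a:a\in K\}$ and $v_i''\perp W$. Then $v''_{f_t}\ne0$ for each $t$.

Enlarge the ambient space. For each $t$, apply a separate orthogonal transformation of $W^\perp$ to the vectors $v_i''$ with $i\in Q_t$. Every edge lies within some $Q_t$, so the solution remains optimal. Moving the $s$ groups into mutually orthogonal subspaces gives rank at least $k+s$. If $s\ge2$, we may also make $v''_{f_1}$ parallel to $v''_{f_2}$, which gives a different value of $X_{f_1f_2}$. ∎

*Proof of Corollary 2.* The upper bound on connectivity follows from Corollary 1. If the minimum degree is $\delta\ge(n+k_n)/2-1$, then any two nonadjacent vertices have at least $2\delta-(n-2)\ge k_n$ common neighbors. So Theorem 4 applies.

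For the lower bounds, put $k=k_n-1\ge1$, so that $n\ge\binom{k+3}2-1$. Apply Theorem 5 to two complete graphs whose sizes differ by at most one. The resulting graph is $(k_n-1)$-connected, and its minimum degree is
$$k+\Big\lfloor\frac{n-k}2\Big\rfloor-1=\Big\lceil\frac{n+k_n}2\Big\rceil-2 .$$
The open set given by Theorem 5 contains generic weights. ∎

*Proof of Corollary 3.* The upper bound follows from Theorem 3, since a unique solution satisfies the Barvinok–Pataki bound.

The graph $K_n$ is $k$-connected. Apply Theorem 5 to it with $s=1$ and a clique of size $r-1$. This shows that $R(n,k)\ge r$ whenever $\binom{r+1}2\le n$, the case $r\le1$ being trivial. The largest such $r$ exceeds $\sqrt{2n}-2$.

If $n<\binom{k+2}2$, then $r=\lfloor n/(k+1)\rfloor$ satisfies $\binom{r+1}2\le r(k+1)\le n$, and the same argument applies. Otherwise, use Theorem 5 with $s=\lfloor n/(k+1)-k/2\rfloor\ge1$. It gives $R(n,k)\ge k+s\ge\lfloor n/(k+1)\rfloor$. ∎

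## 6. Future work

The constant in the connectivity threshold remains open. The exact bound of Theorem 4 does not carry over unchanged to $k$-connected graphs. To see this, attach a triangle to each edge of a 4-cycle, and take weights close to those in the proof of Theorem 5. The four triangles can be optimized simultaneously, while the entries of $X$ on the two diagonals of the cycle vary freely near 0. This graph is 2-connected and has $8=\binom52-2$ vertices.

We expect such examples to affect only the lower-order terms.

**Conjecture 1.** *The least connectivity that guarantees a unique solution for generic weights on $n$ vertices is $(1+o(1))\sqrt{2n}$.*

It would also be interesting to find the leading constant of $R(n,k)$ for fixed $k\ge3$. Finally, for each graph in the table of [12], the observed values of $r_P$ form an interval starting at 1. We do not know whether the values of positive probability form such an interval for every connected graph.
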